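# Ill-conditioned autocovariance matrices and near-optimal prediction of Gaussian moving averages of order almost n

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many unknown autocovariances a stationary time series may have if its oracle one-step predictor is to be learned from the same $n$ observations to which it is applied. For zero-mean Gaussian series whose autocovariances vanish beyond lag $q$, the answer is $n$ up to logarithmic factors. A single predictor, which does not know $q$, has Kullback–Leibler risk at most $Cq\log^5 n/n$ for every Gaussian MA($q$) process with $1\le q\le n/5$. The constant is absolute, and roots of any multiplicity may lie on or near the unit circle. The same bound holds for the squared distance to the oracle, standardized by the oracle's error variance and truncated at one. No predictor improves on the order $q/n$ when $q\le n/\log n$. The upper bound extends to Gaussian series that are close to a moving average in relative error. As a by-product, we estimate the $n\times n$ autocovariance matrix of any Gaussian MA($n$) process within a factor $\exp(C\log^4 n)$ in every direction, whatever its condition number. The procedures are not claimed to be computationally efficient.

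## 1 Introduction

Suppose that $X_1,\dots,X_n$ are observed from a zero-mean stationary series with autocovariances $\gamma_k$, and write $\Gamma_n=[\gamma_{i-j}]_{i,j=1}^n$. An oracle who knows the autocovariances predicts $X_{n+1}$ by

$$\tilde X_{n+1}=(\gamma_1,\dots,\gamma_n)\,\Gamma_n^{-1}(X_n,\dots,X_1)', \tag{1}$$

with error variance $\sigma_n^2=E(X_{n+1}-\tilde X_{n+1})^2$.

Bickel and Gel (2011) held that $n$ observations are too few to estimate the $n$ coefficients in (1) for use in prediction. McMurry and Politis (2015) answered with a predictor that converges to (1), built from a banded and tapered estimate of $\Gamma_n$. Their theorem does not need Gaussianity. It does need a spectral density bounded away from zero, and its rate conditions force the bandwidth to be $o(n^{1/3})$. In that regime the remote coefficients in (1) are negligible, and the authors observe that their full-sample and partial-sample predictors nearly coincide. They also single out moving averages with unit roots as troublesome for all methods.

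This leaves open the case in which the full sample is really needed. Take $X_t=(1-\mathsf B)^q\epsilon_t$, where $\mathsf B$ is the backshift operator, $\epsilon_t$ is Gaussian white noise, and $q=\lfloor n/\log^6n\rfloor$. After the oldest $\lceil\log^{12}n\rceil$ observations are discarded, (1) cannot be matched even with known autocovariances (Proposition 1). Can it be matched from the full sample when the autocovariances are unknown?

We show that it can, uniformly over all Gaussian moving averages of this order. In Kullback–Leibler loss and in truncated standardized squared error, the minimax risk over Gaussian MA($q$) processes lies between $cq/n$ and $Cq\log^5n/n$ for $1\le q\le n/\log n$. No condition is placed on the roots.

Earlier methods do not reach this range. The same-realization theory of Ing and Wei (2005) treats invertible processes and fitted orders below $\sqrt n$. Chen, Xu and Wu (2016) assume that the coefficients in (1) are approximately sparse. Davis and Song (2011) study likelihood inference with a moving average unit root at fixed order.

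The closest work is that of Han, Jiang and Wu (2024), who extend the averaging argument of Yang and Barron (1999) to stationary models. They bound the minimax prediction risk by the redundancy per observation plus a memory term. For a Gaussian series that term is $(2n)^{-1}\sum_{t=1}^n\log(\sigma_t^2/\sigma_n^2)$. For $(1-\mathsf B)^q\epsilon_t$ with $q\le n$, it is at least $cq^2/n$ by (14) below. Their bound therefore cannot give consistency once $q$ is of order $\sqrt n$. Our proof shows that most of this memory can be exploited without knowing the model, so it need not be paid for.

Section 2 fixes notation and defines the matrix estimator. Section 3 states the results, and Section 4 discusses their scope. The proofs are collected in Section 5.

## 2 Estimation set-up

### 2.1 Moving averages and polynomials

The symbol $\int$ denotes integration over the unit circle $\mathbb T$ against normalized Lebesgue measure, and $\|\cdot\|$ is the associated $L^2$ norm. Let $\mathcal H_q$ be the set of nonzero real polynomials of degree at most $q$.

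For $h\in\mathcal H_q$, let $\Gamma_n(h)$ be the $n\times n$ autocovariance matrix of $h(\mathsf B)\epsilon_t$, where $\epsilon_t$ has unit variance. This is the positive definite Toeplitz matrix with symbol $|h|^2$. Identifying a complex vector with a polynomial $P$, its quadratic form is $\|P\|_h^2:=\|Ph\|^2$.

Let $\varphi_0,\varphi_1,\dots$ be the orthonormal polynomials for $\|\cdot\|_h$. They have real coefficients. Put $\varphi_t^*(z)=z^t\varphi_t(1/z)$ and

$$K_t(z)=K_t^h(z)=\sum_{j=0}^t|\varphi_j(z)|^2=\sup_{\deg P\le t}\frac{|P(z)|^2}{\|P\|_h^2}. \tag{2}$$

For positive definite matrices, $\Gamma\approx_\varepsilon G$ means $e^{-\varepsilon}G\preceq\Gamma\preceq e^\varepsilon G$.

### 2.2 Estimating the $n\times n$ autocovariance matrix

Let $X=(X_1,\dots,X_n)'$. Call $g\in\mathcal H_n$ *admissible* if $X'\Gamma_n(g)^{-1}X\le n^2$, and define

$$\hat K(z)=\sup\{K_{n-1}^g(z):g\text{ admissible}\}. \tag{3}$$

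The supremum is unchanged if $g$ is restricted to have rational coefficients, so it is measurable. Our estimator $\hat\Gamma_n$ is the Toeplitz matrix with symbol $1/\hat K$, which is nonnegative definite by construction.

Up to scale, $1/K_{n-1}^g$ is the Capon (1969) spectrum of the model $g$. Thus $1/\hat K$ is the lower envelope of the Capon spectra of the admissible models.

### 2.3 Measuring the distance to the oracle

For a Gaussian series, the conditional density $p$ of $X_{n+1}$ given $X$ is that of $N(\tilde X_{n+1},\sigma_n^2)$. A predictive density $\hat p$ and a point predictor $\hat X_{n+1}$ are judged by

$$\mathrm{KL}(\hat p)=E\log\frac{p(X_{n+1}\mid X)}{\hat p(X_{n+1}\mid X)},\qquad R(\hat X_{n+1})=E\min\Big\{1,\frac{(\hat X_{n+1}-\tilde X_{n+1})^2}{\sigma_n^2}\Big\}.$$

Note that $R\to0$ if and only if $\hat X_{n+1}-\tilde X_{n+1}=o_p(\sigma_n)$. The standardization matters, since $\sigma_n^2/\gamma_0$ can be exponentially small in $q$.

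## 3 Asymptotic results

### 3.1 Basic assumption

Throughout, $n$ exceeds an absolute constant. The letters $c,C$ denote positive absolute constants whose values may change from line to line.

**Assumption A($q,\varepsilon$).** The series is stationary and Gaussian with mean zero, and $\Gamma_{n+1}\approx_\varepsilon\Gamma_{n+1}(h)$ for some $h\in\mathcal H_q$.

By the Fejér–Riesz theorem, A($q,0$) holds for every nonzero, centered, stationary Gaussian series with $\gamma_k=0$ for $k>q$. The law of the series may depend on $n$.

### 3.2 Estimating $\Gamma_n$ in relative error

Operator norm bounds, such as those of Wu and Pourahmadi (2009) and Cai, Ren and Zhou (2013), say little about the directions in which $\Gamma_n$ is very small. The following result controls all directions at once.

**Theorem 1.** *Let $X\sim N(0,\Gamma_n)$, where $\Gamma_n\approx_3\Gamma_n(h)$ for some $h\in\mathcal H_n$. With probability at least $1-n^{-10}$, the polynomial $h$ is admissible and every admissible $g$ satisfies*

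$$\Gamma_n(h)\preceq e^{C\log^4n}\,\Gamma_n(g). \tag{4}$$

*On this event, $K_{n-1}^h\le\hat K\le e^{C\log^4n}K_{n-1}^h$ on $\mathbb T$, and $\hat\Gamma_n\approx_{C\log^4n}\Gamma_n$.*

The factor in (4) is large, but only its logarithm enters the prediction risk.

### 3.3 Optimal prediction using the full sample

Our main result is the following.

**Theorem 2.** *There is a predictive density $\hat p$, depending only on $n$, such that under Assumption A($q,\varepsilon$) with any $1\le q\le n/5$ and $0\le\varepsilon\le1$,*

$$\mathrm{KL}(\hat p)\le C\Big(\frac qn+\varepsilon^2\Big)\log^5n. \tag{5}$$

**Corollary 1.** *Let $\hat X_{n+1}$ be the median of $\hat p(\cdot\mid X)$.*

*(i) Under Assumption A($q,\varepsilon$) with $q\ge1$ and $\varepsilon\ge0$, we have $R(\hat X_{n+1})\le C(q/n+\varepsilon^2)\log^5n$. In particular, if $q=o(n/\log^5n)$, then $\hat X_{n+1}-\tilde X_{n+1}=o_p(\sigma_n)$ uniformly over zero-mean Gaussian MA($q$) processes.*

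*(ii) Suppose that a zero-mean stationary Gaussian series has spectral density $|h|^2e^v$, where $h\in\mathcal H_q$ and $v$ lies in a Hölder ball of smoothness $\beta>0$. Then*

$$R(\hat X_{n+1})\le C'\big(q/n+n^{-2\beta/(2\beta+1)}\big)\log^5n,$$

*where $C'$ depends only on the ball.*

The dependence on $q$ cannot be improved by more than the logarithmic factor.

**Theorem 3.** *Let $1\le q\le n/\log n$. For every point predictor there is a zero-mean Gaussian MA($q$) process with $1/2\le|h|^2\le3/2$ for which $R\ge cq/n$. The same holds for every predictive density, with $\mathrm{KL}$ in place of $R$.*

**Remark 1.** Theorems 2 and 3 show that arbitrary unit roots raise the minimax risk by at most a logarithmic factor over the well-conditioned case. At $q=n$, uniform consistency is impossible. The two processes $\epsilon_t\pm\epsilon_{t-n}$ give $X$ the same law, while their oracle predictors are $\pm X_1/2$.

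Two deterministic lemmas connect Theorem 1 to Theorem 2. For an integer $1\le s\le n/4$, split $(X_1,\dots,X_{n+1})$ into its first $s$ values $A$, its last $s$ values $B$, and the middle block $W$.

**Lemma 1.** *Under the covariance $\Gamma_{n+1}(h)$ with $h\in\mathcal H_q$, the partial canonical correlations $\kappa_1\ge\dots\ge\kappa_s$ of $A$ and $B$ given $W$ satisfy $\sum_j\kappa_j^2\le16sq/n$.*

A *code of length $J\ge0$* is a list $y_1,y_1',\dots,y_J,y_J'$ of $n^6$-th roots of unity. With $k(z)=-2\log|1-(1-n^{-4})z|$, a code determines the function

$$w=w_0-\min_{\mathbb T}w_0,\qquad w_0(z)=\sum_{i=1}^J\{k(z/y_i)-k(z/y_i')\}.$$

**Lemma 2.** *If $h\in\mathcal H_q$ and $q\le n/5$, there is a code of length $J\le8sq/n$ such that $|\log(K_n/K_{n-2s})-w|\le C\log n$ on $\mathbb T$.*

**Remark 2.** The information that $A$ carries about $B$ given $W$ can be large. By Lemma 1, however, only $O(sq/n)$ directions are strongly correlated. Theorem 1 and Lemma 2 show that these directions can be located from $W$ and a short message, accurately enough to lose only $O(\log^4n)$ units of information in each. Summing the losses over $s=1,2,4,\dots$ gives (5).

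### 3.4 Prediction using a partial sample

**Proposition 1.** *Let $X_t=(1-\mathsf B)^q\epsilon_t$ be Gaussian, with $1\le q\le n$. Every predictor that depends only on the last $m\le n$ observations, even one that knows the model, has*

$$R\ge c\min\{1,(n-m)q^2/n^2\}.$$

For this process with $\sqrt n\ll q\ll n/\log^5n$, consistency therefore requires all but a vanishing fraction of the sample. Corollary 1 attains it without knowing the model.

## 4 Conclusions

For Gaussian moving averages, the full-sample oracle can be learned when the number of unknown autocovariances is $o(n/\log^5n)$. This requires no invertibility, no lower bound on the spectral density, and no decay of the prediction coefficients.

Our predictor is a mixture of Bayes predictive densities whose weights come from a minimax argument, and we give no efficient algorithm for it. The proof uses Gaussianity, and it does not bound the untruncated mean squared error. The exact power of the logarithm remains open, as does uniform consistency throughout the range $q=o(n)$.

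## 5 Technical proofs

We use three standard facts about orthogonal polynomials (Simon, 2005, Chapters 1–2). First, there are real $\alpha_j\in(-1,1)$ such that, with $\tau_j=(1-\alpha_j^2)^{1/2}$,

$$\tau_j\varphi_{j+1}=z\varphi_j-\alpha_j\varphi_j^*,\qquad\tau_j\varphi_{j+1}^*=\varphi_j^*-\alpha_jz\varphi_j. \tag{6}$$

Second, $|\varphi_t|\le|\varphi_t^*|$ in the unit disc. Third, $(1-|z|^2)K_t(z)=|\varphi_t^*(z)|^2-|z\varphi_t(z)|^2$. The last two facts give

$$|\varphi_t^*(z)|^2\le K_t(z)\le|\varphi_t^*(z)|^2/(1-|z|^2),\qquad|z|<1. \tag{7}$$

### 5.1 Two lemmas on polynomials

**Lemma 3.** *Let $h\in\mathcal H_q$, let $q,t\le n$, and put $\rho=\exp\{-1/(2n^2)\}$.*

*(a) If $\deg Q<2n$, $\zeta\in\mathbb C$ and $b=\max(1,|\zeta|)$, then $b\|Q\|/(2n)\le\|(z-\zeta)Q\|\le2b\|Q\|$.*

*(b) On $\mathbb T$, $e^{-2}\le K_t(\rho z)/K_t(z)\le e^2$.*

*(c) On $\mathbb T$, $K_t|h|^2\le t+q+1$, and $\int K_t|h|^2=t+1$. If $\deg P\le t$, then*

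$$\|P\|_h^2/(2n+1)\le\int|P|^2/K_t\le\|P\|_h^2.$$

*Proof.* (a) The upper bound is clear. Expand $1/(z-\zeta)$ in powers of $1/z$ if $|\zeta|\le1$, and in powers of $z$ otherwise. The coefficients of $Q$ are recovered from those of $(z-\zeta)Q$ by convolution with at most $2n$ terms of this expansion. Each term has modulus at most $1/b$.

(b) We have $P'=\sum_\zeta P/(z-\zeta)$, summed over the zeros of $P$. By (a), the operator $z\,d/dz$ has $\|\cdot\|_h$-norm at most $2n^2$ on polynomials of degree at most $t$. Its exponentials $P(z)\mapsto P(\rho^{\pm1}z)$ therefore have norm at most $e$. Now use (2).

(c) Cauchy–Schwarz gives $|Ph|^2\le(t+q+1)\|Ph\|^2$ on $\mathbb T$. All the claims follow from this and (2). ∎

Fix $h\in\mathcal H_n$ and an integer $M\ge1$. Let $\Omega$ be the set of $200n$-th roots of unity. A nonzero polynomial $P$ of degree less than $n-M$ is *localized at* $(\omega,\delta)$, where $\omega\in\Omega$, if

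$$\|(z-\omega)^MP\|_h\le\delta^M\|P\|_h.$$

Lemma 3(a) forces $\delta\ge1/(2n)$.

**Lemma 4.** *There is an absolute integer $C_1$ such that the following holds with $L=C_1M$. Suppose that $P$ is localized at $(\omega,\delta)$ and has at least $4L$ zeros in $|z-\omega|\le10\delta$, counted with multiplicity. By removing $4L$ linear factors and inserting $2L$ others, one can obtain a polynomial localized at $(\omega',\delta/2)$ for some $\omega'\in\Omega$.*

*Proof.* Put $x=(z-\omega)/\delta$. Let $P_0=P/\prod_{j=1}^{4L}(x-x_j)$, where the $x_j$ are zeros of $P$ in this coordinate with $|x_j|\le10$. Let $\nu$ and $\nu_0$ be the probability measures on $\mathbb T$ with densities proportional to $|Ph|^2$ and $|P_0h|^2$.

Markov's inequality gives $\nu(|x|\le2)\ge1/2$. The removed product has modulus at most $12^{4L}$ when $|x|\le2$, and at least $(0.8|x|)^{4L}$ when $|x|\ge50$. Hence

$$d\nu_0\le2(15/|x|)^{8L}\,d\nu\qquad\text{on }|x|\ge50. \tag{8}$$

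In particular, $\nu_0(|x|\le50)\ge1/2$. The spacing of $\Omega$ is less than $\delta/15$. So the arc $|x|\le50$ is covered by a bounded number of sets $|z-\omega'|\le\delta/8$, with $\omega'\in\Omega$ lying in that arc. Choose one with $\nu_0$-mass at least $c$.

Put $y=(z-\omega')/\delta$ and $T(z)=z+y^2/(10^4\omega')$. This is a quadratic polynomial, and $|T|=\big|1-|y|^2/10^4\big|$ on $\mathbb T$. Therefore

$$Z:=\int|T|^{2L}d\nu_0\ge c\,(1-800^{-2})^{2L}.$$

If $|x|\le50$, then $|y|\le100$. If $|x|>50$, then $|y|\le2|x|$ and $|T|\le(|x|/50)^2$. Split $\mathbb T$ into $\{|y|\le1/4\}$, $\{|y|>1/4,\ |x|\le50\}$ and the remainder. For $L\ge M$, (8) gives

$$\int|y|^{2M}|T|^{2L}d\nu_0\le4^{-2M}Z+100^{2M}\big\{(1-400^{-2})^{2L}+2(0.3)^{8L}\big\}.$$

For $C_1$ large enough, the right side is at most $2^{-2M}Z$. Thus $P_0T^L$ is localized at $(\omega',\delta/2)$. ∎

### 5.2 Proof of Theorem 1

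Let $M=\lceil C_2\log^2n\rceil$, where $C_2$ is chosen below, and let $L=C_1M$. For any $g\in\mathcal H_n$, put

$$\chi(P)=\log(\|P\|_h/\|P\|_g).$$

By Lemma 3(a), inserting or removing a linear factor changes $\chi$ by at most $\log4n$, as long as the degree stays below $n$. We must show that $\chi(P)\le C\log^4n$ for all nonzero $P$ of degree less than $n$ and all admissible $g$. The first three steps are deterministic.

*Step 1: localization.* Remove at most $M$ factors so that $\deg P<n-M$. Then $P$ is localized at $(1,2)$. Apply Lemma 4 for as long as possible. This stops within $\log_24n$ steps, at a polynomial localized at some $(\omega,\delta)$ with fewer than $4L$ zeros in $|z-\omega|\le10\delta$.

Round those zeros to the lattice $n^{-3}(\mathbb Z+i\mathbb Z)$. By Lemma 3(a), this multiplies the norms in question by $1+O(Ln^{-2})$. Call the result $P$ again, and put $x=(z-\omega)/\delta$. In total $\chi$ has changed by at most $CM\log^2n$. After rescaling $P$, we have

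$$\|x^MP\|_h\le2\|P\|_h,\qquad P=DF. \tag{9}$$

Here $D$ is monic with fewer than $4L$ zeros, all of them lattice points of modulus at most 22. The polynomial $F$ has no zero in the complex disc $|x|\le10$, and $F(\omega)=1$.

*Step 2: a short list of subspaces.* On $|x|\le5$ we have $\log F=\sum_{j\ge1}b_j(x/5)^j$ with $|b_j|\le n2^{-j}$. Keep the terms with $j\le j_0=\lceil\log_2n\rceil$, and round their coefficients to $j_0^{-1}(\mathbb Z+i\mathbb Z)$. This gives a polynomial $\Lambda$ such that $\psi=e^\Lambda/F$ is analytic on $|x|\le5$, with $e^{-2}\le|\psi|\le e^2$ there.

Let $d=\lfloor M/(4\log_224n)\rfloor$, and define the $d$-dimensional space

$$V=\{\pi(x)\,De^\Lambda h\,1_{\{|x|\le2\}}:\pi\text{ a polynomial of degree less than }d\}\subset L^2(\mathbb T).$$

Given $h$, this space is determined by $(\omega,\delta,D,\Lambda)$. As the initial polynomial varies, at most $\exp(CM\log n+C\log^2n)$ spaces arise, where $C$ does not depend on $C_2$.

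*Step 3: approximation by multiples of $P$.* We claim that for every unit vector $u\in V$ there is a polynomial $Q$ of degree less than $M$ with

$$\|QPh-u\|\le C2^{-3M/4}. \tag{10}$$

Write $u=\pi\psi Ph1_{\{|x|\le2\}}$, and let $S$ be the maximum of $|\pi|$ on the complex disc $|x|\le5$. Let $Q$ be the Taylor polynomial of $\pi\psi$ in $x$ of degree $M-1$. Cauchy's estimates give

$$|Q-\pi\psi|\le CS2^{-M}\quad(|x|\le2),\qquad|Q|+|\pi|\le CS(|x|/2)^M\quad(|x|>2).$$

By (9), both $\|QPh-u\|$ and $\|\pi Ph1_{\{|x|>2\}}\|$ are at most $CS2^{-M}\|P\|_h$.

On the disc $|x|\le5$ we have $|z-\zeta|\le12\max(1,|\zeta|)$ for every $\zeta$. Applying Lemma 3(a) to each factor of $\pi$ therefore gives

$$\|\pi P\|_h\ge(24n)^{-d}S\|P\|_h\ge2^{-M/4}S\|P\|_h.$$

Subtracting the part with $|x|>2$ yields $1=\|u\|\ge c2^{-M/4}S\|P\|_h$. This proves (10).

*Step 4: the probability bound.* Let $\mathcal S=\{Qh:\deg Q<n\}$, and let $\Pi$ be the orthogonal projection onto $\mathcal S$. Write $X(Q)=\sum_jQ_jX_{j+1}$. There is a Gaussian element $\xi\in\mathcal S$, with real coefficients, such that $X(Q)=\langle Qh,\xi\rangle$ whenever $\deg Q<n$. In a real orthonormal basis of $\mathcal S$ its covariance is $\approx_3I$, and $\|\xi\|^2=X'\Gamma_n(h)^{-1}X$. So $\|\xi\|\le n$, and $h$ is admissible, except with probability at most $e^{-n}$.

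By (10), $\|\Pi u\|\ge\|u\|/2$ on each listed $V$. Thus $\Pi V$ has complex dimension $d$. Let $E_V$ be the matrix of the orthogonal projection onto $\Pi V$. Since $\operatorname{Re}E_V\succeq E_V/2$, the real matrix $\operatorname{Re}E_V$ has at least $d$ eigenvalues that are at least $1/2$. Also $\|E_V\xi\|^2=\xi'(\operatorname{Re}E_V)\xi$. Bounding the Gaussian density in these $d$ directions gives

$$\Pr(\|E_V\xi\|\le2^{-M/2})\le(C2^{-M/2})^d\le\exp(-cM^2/\log n).$$

Choose $C_2$ large enough for this to dominate the count in Step 2. Then, with probability at least $1-n^{-10}$, we have $\|\xi\|\le n$ and every listed $V$ contains a unit vector $u$ with $|\langle u,\xi\rangle|\ge2^{-M/2}/2$.

*Step 5: conclusion.* On this event, take the $Q$ that (10) attaches to such a $u$. Then $\deg QP<n$, $\|QP\|_h\le2$, and

$$|X(QP)|\ge2^{-M/2}/2-Cn2^{-3M/4}\ge2^{-M/2}/4.$$

If $g$ is admissible, Cauchy–Schwarz gives $|X(QP)|\le n\|QP\|_g$. Hence $\chi(QP)\le CM$. Removing $Q$ and undoing Step 1 shows that the initial polynomial had $\chi\le CM\log^2n\le C\log^4n$.

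This proves (4). The bounds on $\hat K$ follow from (2), and the bound on $\hat\Gamma_n$ follows from Lemma 3(c). ∎

### 5.3 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The polynomial $\varphi_t$ is orthogonal to $1,\dots,z^{t-1}$, and $\varphi_t^*$ is orthogonal to $z,\dots,z^t$. Hence $\langle z\varphi_t',\varphi_t\rangle_h=t$ and $\langle z(\varphi_t^*)',\varphi_t^*\rangle_h=0$.

For any polynomial $Q$, we have $\sum_jj|Q_j|^2=\int zQ'\bar Q$. Put $m_t=\int|\varphi_t|^2zh'\bar h$. Since $|\varphi_t|=|\varphi_t^*|$ on $\mathbb T$,

$$\sum_jj\,|(\varphi_t^*h)_j|^2=m_t,\qquad\sum_j(t+q-j)\,|(\varphi_th)_j|^2=q-m_t. \tag{11}$$

Both sums have nonnegative terms, so both are at most $q$.

Identify $X_{j+1}$ with $z^jh\in L^2(\mathbb T)$. Let $\Pi_A$ and $\Pi_B$ project onto the spans of the residuals of $A$ and $B$ after regression on $W$. These two spans have the orthonormal bases

$$\{z^{n-s-t}\varphi_t^*h\}\quad\text{and}\quad\{z^s\varphi_th\},\qquad n-2s<t\le n-s.$$

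Let $E_-$ retain the powers of $z$ up to $n/2$, and put $E_+=I-E_-$. By (11) and Markov's inequality, each vector $u$ of the first basis has $\|E_+u\|^2\le4q/n$. Likewise each vector of the second has $\|E_-u\|^2\le4q/n$. In the Hilbert–Schmidt norm,

$$\Big(\sum_j\kappa_j^2\Big)^{1/2}=\|\Pi_A\Pi_B\|_{HS}\le\|\Pi_AE_+\|_{HS}+\|E_-\Pi_B\|_{HS}\le4\sqrt{sq/n}.\qquad∎$$

*Proof of Lemma 2.* Put $t=n-2s$. We first show that

$$\varphi_n^*=a\varphi_t^*+zb\varphi_t,$$

where $a,b$ are polynomials of degree at most $2s$ with $|a|^2-|b|^2\ge1$ on the closed unit disc. Start from $(a,b)=(1,0)$ at index $n$. By (6), lowering the index from $j+1$ to $j$ replaces $(a,b)$ by $(a-\alpha_jzb,\ zb-\alpha_ja)/\tau_j$. The difference of squared moduli becomes $|a|^2-|zb|^2\ge|a|^2-|b|^2$, as required.

It follows that $(1-\rho)|a|\le|\varphi_n^*/\varphi_t^*|\le2|a|$ on $|z|=\rho$. Put $u(z)=\log|a(\rho z)|^2\ge0$. By (7) and Lemma 3(b),

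$$|u-\log(K_n/K_t)|\le C\log n\quad\text{on }\mathbb T.$$

By Lemma 3(c), the function $t+q+1-K_t|h|^2$ is nonnegative and has integral $q$. So $K_t|h|^2\ge(t+q+1)/2$ outside a set $E$ of measure at most $4q/n<1$. Outside $E$ we have $K_n/K_t\le4$, and therefore $u\le C_0\log n$ for an absolute $C_0$.

Choose a smooth convex function $\Psi$ that vanishes on $(-\infty,C_0\log n]$ and has slope one on $[C_0\log n+1,\infty)$. Then $\tilde u=\Psi(u)$ has minimum zero, and $|\tilde u-u|\le C\log n$.

Let $\mathcal P_r$ denote Poisson smoothing at radius $r$. Put $\mathcal Du=\lim_{r\uparrow1}(u-\mathcal P_ru)/(1-r)$, so that $\mathcal D$ multiplies the $j$-th Fourier coefficient by $|j|$. The zeros $\zeta$ of $a(\rho\,\cdot)$ have modulus greater than $1/\rho$. Hence $u$ is $2n^3$-Lipschitz on $\mathbb T$, and

$$\mathcal Du=\sum_\zeta2\operatorname{Re}\frac z{z-\zeta}\le2s.$$

Convexity gives $\mathcal P_r\tilde u\ge\tilde u+\Psi'(u)(\mathcal P_ru-u)$. As in the pointwise inequality of Córdoba and Córdoba (2003), it follows that

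$$\mu:=\mathcal D\tilde u\le\Psi'(u)\,\mathcal Du\le2s\,1_E.$$

Since $\int\mu=0$, the positive and negative parts of $\mu$ have a common mass $m\le8sq/n$.

Take $r=1-n^{-4}$. The Lipschitz bound gives $|\mathcal P_r\tilde u-\tilde u|\le C$. Comparing Fourier coefficients shows that $\mathcal P_r\tilde u-k*\mu$ is constant.

Replace each of $\mu^+$ and $\mu^-$ by $J=\lfloor m\rfloor$ unit atoms, placed where its distribution function reaches $1,\dots,J$. Each distribution function changes by at most one. The supremum norm and total variation of $k$ are $O(\log n)$, so integration by parts shows that $k*\mu$ changes by $O(\log n)$. Since $k$ is $2n^4$-Lipschitz, moving the atoms to the nearest $n^6$-th roots of unity costs a further $O(1)$.

Thus $\tilde u-w_0$ is within $C\log n$ of a constant. As $\min\tilde u=\min w=0$, we obtain $|\tilde u-w|\le C\log n$. ∎

### 5.4 Proof of Theorem 2

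We begin by discretizing the moving averages. On $\mathbb T$, any $h\in\mathcal H_q$ has the same modulus as a real polynomial $b\prod_{j=1}^q(z-\zeta_j)$ with $|\zeta_j|\le1$ and $b\le\|h\|\le2^qb$. Round $\log b$, and the real and imaginary parts of each $\zeta_j$, towards zero to multiples of $n^{-4}$. By Lemma 3(a), the matrix $\Gamma_{n+1}(h)$ is replaced by one that is $\approx_{1/n}$ to it. For $|\log b|\le2n^2$, the rounded polynomials form a set $\mathcal G_q\subset\mathcal H_q$ with $|\mathcal G_q|\le n^{Cq}$.

A *model* is a quadruple $\theta=(\Gamma,q,\varepsilon,h)$ in which $1\le q\le n/5$, $0\le\varepsilon\le3$, $h\in\mathcal G_q$, and $\Gamma$ is a real symmetric Toeplitz matrix with $\Gamma\approx_\varepsilon\Gamma_{n+1}(h)$. Write $e(\theta)=q/n+\varepsilon^2$. We use $I$ for mutual information and $H$ for entropy, discrete or differential.

**Lemma 5.** *Let $\theta$ have any distribution on a finite set of models. Given $\theta$, let $\mathbf X=(X_1,\dots,X_{n+1})'\sim N(0,\Gamma)$. Then, with $\bar e=E\,e(\theta)$,*

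$$I(\theta;X_{n+1}\mid X_1,\dots,X_n)\le C_3\,\bar e\log^5n,$$

*where $C_3$ is absolute.*

*Proof.* Let $I_m=I(\theta;X_1,\dots,X_m)$ and $D(s)=I_{n+1}-I_{n+1-s}$. We must bound $D(1)$. Each model is stationary, and so is their mixture. Expanding in entropies therefore gives, for $s\le n/4$,

$$2D(s)-D(2s)=I(A;B\mid W,\theta)-I(A;B\mid W). \tag{12}$$

Steps 1–3 bound the right side by $Cs\bar e\log^4n$.

*Step 1: canonical correlations.* For a covariance matrix $G$ of $(A,W,B)$, let $\kappa_j(G)$ be the partial canonical correlations, and put $\ell_j(G)=-\frac12\log(1-\kappa_j(G)^2)$. The Gaussian formula for mutual information gives $I(A;B\mid W,\theta)=E\sum_j\ell_j(\Gamma)$.

The numbers $1\pm\kappa_j(G)$ are the eigenvalues of $\operatorname{Cov}_G((A,B)\mid W)$ relative to its block diagonal part. Schur complements preserve the order $\preceq$. Hence replacing $G$ by $G'\approx_\eta G$ changes each of these numbers by a factor of at most $e^{2\eta}$. In particular, $|\ell_j(G)-\ell_j(G')|\le2\eta$.

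The same fact gives $\kappa_j(\Gamma)\le\kappa_j(\Gamma_{n+1}(h))+C\varepsilon$. By Lemma 1,

$$\sum_j\kappa_j(\Gamma)^2\le Cs\,e(\theta). \tag{13}$$

*Step 2: a short message.* Compute the estimator (3) from $W$ alone, with sample size $n+1-2s>n/2$. By Theorem 1,

$$K_{n-2s}^h\le\hat K\le e^{C\log^4n}K_{n-2s}^h$$

except with probability $Cn^{-10}$. When these inequalities hold, let $U$ be the code that Lemma 2 assigns to $h$. In that case let $G$ be the real part of the $(n+1)\times(n+1)$ Toeplitz matrix with symbol $e^{-w}/\hat K$. Otherwise let $U=h$ and $G=\Gamma_{n+1}(h)$.

Then $U$ is a function of $(W,\theta)$, and $G$ is a function of $(W,U)$. By Lemmas 2 and 3(c), we always have

$$G\approx_\Delta\Gamma,\qquad\Delta=C\log^4n.$$

Give each code of length $J$ the weight $(1-n^{-10})n^{-24J}$. Spread a further weight $n^{-11}$ uniformly over $\bigcup_q\mathcal G_q$. There are $n^{12J}$ codes of length $J$, so the weights sum to at most one. Gibbs' inequality and $q\ge1$ give

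$$H(U)\le C\,\frac{s\,Eq}{n}\log n+Cn^{-9}\log n\le Cs\bar e\log n.$$

*Step 3: the strongly correlated directions.* Let $r=\#\{j:\ell_j(G)>3\Delta\}$. Let $Y$ consist of the first $r$ canonical linear combinations of $B$ under $G$, normalized so that

$$\operatorname{Cov}_G(Y\mid A,W)=\mathrm{Id}_r,\qquad\operatorname{Cov}_G(Y\mid W)=\operatorname{diag}(e^{2\ell_j(G)})_{j\le r}.$$

The dimension and coefficients of $Y$ are functions of $(W,U)$. Given $(W,\theta)$ they are fixed, and $B$ is Gaussian. Hence

$$H(Y\mid W,U)\ge H(Y\mid W,\theta)\ge E\sum_{j\le r}\{\ell_j(G)-\Delta/2\}.$$

Let $\hat Y$ be the linear regression of $Y$ on $(A,W)$ computed under $G$. Then $Y-\hat Y=N'\mathbf X$ for a matrix $N$ with $N'GN=\mathrm{Id}_r$. So, pointwise,

$$|Y-\hat Y|^2\le\mathbf X'G^{-1}\mathbf X\le e^\Delta\,\mathbf X'\Gamma^{-1}\mathbf X,$$

and $\mathbf X'\Gamma^{-1}\mathbf X$ has mean $n+1$. Entropy is at most the cross-entropy with respect to $N(\hat Y,n^3e^\Delta\mathrm{Id}_r)$. Therefore

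$$H(Y\mid A,W,U)\le\Delta\,Er+n^{-2}.$$

The chain rule and data processing give

$$I(A;B\mid W)\ge I(A;Y\mid W,U)-H(U)\ge E\sum_{j\le r}\{\ell_j(\Gamma)-4\Delta\}-H(U)-n^{-2}.$$

For $j\le r$ we have $\ell_j(\Gamma)>\Delta$, and so $\kappa_j(\Gamma)^2\ge1/2$. For $j>r$ we have $\ell_j(\Gamma)\le5\Delta$, and so $\ell_j(\Gamma)\le C\Delta\kappa_j(\Gamma)^2$. By (12) and (13),

$$2D(s)-D(2s)\le C\Delta\,E\sum_j\kappa_j(\Gamma)^2+H(U)+n^{-2}\le Cs\bar e\log^4n.$$

*Step 4: summing over scales.* Let $S$ be the largest power of two not exceeding $n/4$. Divide the last inequality by $2s$ and sum over $s=1,2,4,\dots,S$. The sum telescopes, giving

$$D(1)\le\frac{D(2S)}{2S}+C\bar e\log^5n\le\frac{4I_{n+1}}n+C\bar e\log^5n.$$

The Kullback–Leibler divergence of $N(0,\Gamma)$ from $N(0,\Gamma_{n+1}(h))$ is at most $Cn\varepsilon^2$. Thus

$$I_{n+1}\le H(h)+I(\theta;\mathbf X\mid h)\le C\,Eq\,\log n+Cn\,E\varepsilon^2\le Cn\bar e\log n.\qquad∎$$

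We now construct $\hat p$ in three stages.

*A finite set of models.* Let $\Theta$ be a finite set of models. Consider the vectors in $\mathbb R^\Theta$ that dominate the KL risk vector of some finite mixture of Bayes predictive densities. They form a convex, upward closed set.

Suppose that $(2C_3e(\theta)\log^5n)_{\theta\in\Theta}$ lay outside this set. A separating hyperplane would give a prior under which every such mixture has average risk at least $2C_3\bar e\log^5n$. But the Bayes predictive density for that prior has finite risk at each model, and its average risk is the information in Lemma 5. This is a contradiction. So some $\hat p_0$ has risk at most $2C_3e(\theta)\log^5n$ at every $\theta\in\Theta$.

*A bounded range of scales.* It suffices to prove (5) for $\varepsilon\in\{1/n,2/n,\dots,1\}$. For each pair $(q,\varepsilon)$, the matrices $\Gamma$ that satisfy A($q,\varepsilon$) and $|\log\gamma_0|\le2n^2$ lie in a compact set of positive definite matrices. We can therefore choose $\Theta$ so that each of them has an associated model $(\Gamma',q,\varepsilon+2/n,h)\in\Theta$ with

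$$\Gamma\preceq\Gamma'\preceq e^{n^{-4}}\Gamma.$$

Use primes for quantities computed under $\Gamma'$, and put $\eta=n^{-2}$. The density ratio $Z$ of $N(0,\Gamma)$ to $N(0,\Gamma')$ is at most $1+\eta$. Hence the divergence between these two laws is at most $\eta$, and so is the divergence between their conditional laws of $X_{n+1}$.

Let $\lambda=\log\{p'(X_{n+1}\mid X)/\hat p_0(X_{n+1}\mid X)\}$. Since $E'e^{-\lambda}\le1$, we have $E'(\lambda^-)^2\le2$. The variable $1+\eta-Z$ lies in $[0,2]$ and has mean $\eta$ under $\Gamma'$. Consequently

$$\mathrm{KL}(\hat p_0)\le\eta+E'(Z\lambda)\le\eta+(1+\eta)E'\lambda+E'\{(1+\eta-Z)\lambda^-\}\le2\,\mathrm{KL}'(\hat p_0)+3/n.$$

So $\hat p_0$ satisfies (5) whenever $|\log\gamma_0|\le2n^2$.

*Arbitrary scale.* Put $\hat p_\tau(y\mid x)=e^{-\tau}\hat p_0(e^{-\tau}y\mid e^{-\tau}x)$ and $\tau_0=\frac12\log\gamma_0$. Then $\hat p_\tau$ satisfies (5) whenever $|\tau-\tau_0|\le n^2$. Define

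$$\hat p(y\mid X)=\int_{\mathbb R}\hat p_\tau(y\mid X)\,\frac{e^{-|\tau-\log|X_1||/n}}{2n}\,d\tau.$$

With $\zeta=\log|X_1|-\tau_0$, the triangle inequality gives

$$\hat p\ge e^{-|\zeta|/n}\int_{|\tau-\tau_0|\le n^2}\hat p_\tau\,\frac{e^{-|\tau-\tau_0|/n}}{2n}\,d\tau.$$

The weights in the last integral are nonrandom and have total mass $1-e^{-n}$. Also $E|\zeta|$ is an absolute constant. Jensen's inequality gives $\mathrm{KL}(\hat p)\le\sup_{|\tau-\tau_0|\le n^2}\mathrm{KL}(\hat p_\tau)+C/n$, which proves (5). ∎

### 5.5 Remaining proofs

*Proof of Corollary 1.* Let $\Phi$ be the standard normal distribution function. Given $X$, the total variation distance between $p$ and any $\hat p$ with median $\hat X_{n+1}$ is at least

$$\big|\Phi\big((\hat X_{n+1}-\tilde X_{n+1})/\sigma_n\big)-\tfrac12\big|.$$

Pinsker's inequality therefore gives $R(\hat X_{n+1})\le C\,\mathrm{KL}(\hat p)$. This proves (i), since the bound is trivial when $q>n/5$ or $\varepsilon>1$.

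For (ii), Jackson's theorem approximates the even function $e^v$ by a cosine polynomial of degree $m$, with uniform relative error $O(m^{-\beta})$. By the Fejér–Riesz theorem, A($q+m,O(m^{-\beta})$) holds for large $m$. Take $m=\lceil n^{1/(2\beta+1)}\rceil$. ∎

*Proof of Theorem 3.* By the inequality $R\le C\,\mathrm{KL}$ just proved, it suffices to treat point predictors. Let $a>0$ be a small absolute constant. The constants $C$ below do not depend on $a$.

For $\gamma\in\mathbb R^q$, put $f_\gamma(\omega)=1+2\sum_j\gamma_j\cos j\omega$, and let $\Gamma_\gamma$ be the $n\times n$ Toeplitz matrix with this symbol. Under $\gamma\sim N(0,a^2\mathrm{Id}/n)$,

$$E\sup|f_\gamma-1|\le Ca\sqrt{q\log(2q)/n}\le Ca.$$

Our prior is this law conditioned on $\sup|f_\gamma-1|\le1/2$, an event of probability at least $1/2$.

Let $x=(X_n,\dots,X_1)'$ and $Y=\Gamma_\gamma^{-1}x$. A subscript 0 denotes the first $q$ coordinates, and vectors in $\mathbb R^q$ are padded with zeros when needed. Put

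$$v=\frac a{\sqrt n}\,\frac{x_0}{|x_0|},\qquad T=\Gamma_v-\mathrm{Id}.$$

The symbol of $T$ is bounded by $2a$. With probability at least $1/2$, all of the following hold:

$$\sup|f_\gamma-1|\le Ca,\quad|\gamma|\le Ca\sqrt{q/n},\quad|x_0|\ge\sqrt q/C,\quad|(Y-x)_0|\le Ca\sqrt q,\quad|TY|\le Ca.$$

The first four follow from Markov's inequality, the bound $\Gamma_\gamma\succeq\mathrm{Id}/2$, and the identity $\operatorname{Cov}(Y-x\mid\gamma)=(\mathrm{Id}-\Gamma_\gamma)^2\Gamma_\gamma^{-1}$.

For the fifth, let $F_m$ be the Fejér kernel with Fourier coefficients $(1-|j|/m)_+$, and regard $Y$ as a polynomial. The kernel $2F_{4q}-F_{2q}$ reproduces $(f_v-1)^2$ and is at most $2F_{4q}$. Hence

$$|TY|^2\le\int(f_v-1)^2|Y(z)|^2\le\frac{4a^2}n\sup_{\mathbb T}\big(F_{4q}*|Y(\cdot)|^2\big).$$

Each value of this convolution is a nonnegative quadratic form in $Y$, with trace $n$ and operator norm at most $4q$. Given $\gamma$, the vector $Y$ is Gaussian with covariance at most $2\,\mathrm{Id}$. So each value is at most $C(n+q\log n)\le Cn$, except with probability $n^{-2}$. By Bernstein's inequality for trigonometric polynomials, it suffices to check $Cq$ equally spaced points. This proves the fifth bound.

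Call the event on which the five bounds hold $\mathcal E$. On $\mathcal E$, the segment $\gamma+\tau v$, $|\tau|\le1$, lies in the support of the prior. Put

$$Y_\tau=\Gamma_{\gamma+\tau v}^{-1}x=Y-\tau\Gamma_{\gamma+\tau v}^{-1}TY.$$

Then $|Y_\tau-Y|+|TY_\tau|\le Ca$. For small $a$, the oracle prediction $\psi(\tau)=(\gamma+\tau v)'Y_\tau$ therefore satisfies

$$\frac{d\psi}{d\tau}=v'Y_\tau-(\gamma+\tau v)'\Gamma_{\gamma+\tau v}^{-1}TY_\tau\ge\Big(\frac aC-Ca^2\Big)\sqrt{\frac qn}\ge2\eta,\qquad\eta:=ca\sqrt{\frac qn}.$$

Let $\varpi(\gamma,x)$ be the joint density. Since $-\log\det$ is convex, the second derivative of $\log\varpi$ along the segment is at least $-1-2|TY_\tau|^2\ge-2$. Hence $\varpi(\gamma\pm v,x)\ge e^{-1}\varpi(\gamma,x)$ for at least one sign.

Let $\mathcal F$ be the set of $(\gamma,x)$ on which the predictor differs from the oracle by at least $\eta$. Both maps $(\gamma,x)\mapsto(\gamma\pm v(x),x)$ preserve Lebesgue measure, and both send $\mathcal E\setminus\mathcal F$ into $\mathcal F$. Thus $\Pr(\mathcal E\setminus\mathcal F)\le2e\Pr(\mathcal F)$, and so $\Pr(\mathcal F)\ge1/(2+4e)$. Since $\sigma_n^2\le1$, the average of $R$ under the prior is at least $cq/n$. ∎

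*Proof of Proposition 1.* The pure Fisher–Hartwig determinant formula (see Böttcher and Widom, 2005) states that, for $h=(1-z)^q$,

$$\det\Gamma_t(h)=\prod_{j=0}^{t-1}\frac{j!\,(j+2q)!}{\{(j+q)!\}^2}.$$

Since $\sigma_t^2=\det\Gamma_{t+1}/\det\Gamma_t$, it follows that

$$\frac{\sigma_m^2}{\sigma_n^2}=\prod_{j=m+1}^n\Big(1-\frac{q^2}{(j+q)^2}\Big)^{-1}\ge\exp\Big\{\frac{(n-m)q^2}{4n^2}\Big\}. \tag{14}$$

Given the last $m$ observations, $\tilde X_{n+1}$ is Gaussian with variance $\sigma_m^2-\sigma_n^2$. It therefore differs from any function of those observations by at least $(\sigma_m^2-\sigma_n^2)^{1/2}$, with probability at least $2\Phi(-1)$. Combining this with (14) gives the result. ∎

## References

P. J. Bickel and Y. R. Gel. Banded regularization of autocovariance matrices in application to parameter estimation and forecasting of time series. *Journal of the Royal Statistical Society: Series B*, 73:711–728, 2011.

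A. Böttcher and H. Widom. Two elementary derivations of the pure Fisher–Hartwig determinant. *Integral Equations and Operator Theory*, 53:593–596, 2005.

T. T. Cai, Z. Ren, and H. H. Zhou. Optimal rates of convergence for estimating Toeplitz covariance matrices. *Probability Theory and Related Fields*, 156:101–143, 2013.

J. Capon. High-resolution frequency-wavenumber spectrum analysis. *Proceedings of the IEEE*, 57:1408–1418, 1969.

X. Chen, M. Xu, and W. B. Wu. Regularized estimation of linear functionals of precision matrices for high-dimensional time series. *IEEE Transactions on Signal Processing*, 64, 2016. arXiv:1506.03832.

A. Córdoba and D. Córdoba. A pointwise estimate for fractionary derivatives with applications to partial differential equations. *Proceedings of the National Academy of Sciences*, 100:15316–15317, 2003.

R. A. Davis and L. Song. Unit roots in moving averages beyond first order. *The Annals of Statistics*, 39:3062–3091, 2011.

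Y. Han, T. Jiang, and Y. Wu. Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454, 2024.

C.-K. Ing and C.-Z. Wei. Order selection for same-realization predictions in autoregressive processes. *The Annals of Statistics*, 33:2423–2474, 2005.

T. L. McMurry and D. N. Politis. High-dimensional autocovariance matrices and optimal linear prediction. *Electronic Journal of Statistics*, 9:753–788, 2015. Assumptions are described here as in the preprint of July 2014.

B. Simon. *Orthogonal Polynomials on the Unit Circle, Part 1: Classical Theory*. American Mathematical Society, Providence, 2005.

W. B. Wu and M. Pourahmadi. Banding sample autocovariance matrices of stationary processes. *Statistica Sinica*, 19:1755–1768, 2009.

Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *The Annals of Statistics*, 27:1564–1599, 1999.
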